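\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{C}}
\newcommand{\Lin}{\mathcal{L}}
\DeclareMathOperator{\dif}{dif}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Equilibrium Placement by Linear Controllers:\\
Sharp Limits for Scalar Affine Systems with Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wieringa, Padoan, D\"orfler and Eising showed that linear controllers suffice to make an affine system contractive, and used affine controllers to place its equilibrium. We ask how much of the second task linear controllers can take over. If the offset of the system is visible in the control variables, they implement every closed loop that affine controllers do. However, they may need far more memory. For the scalar system $y(t)=u(t-n)+1$, a memoryless affine controller places any equilibrium in finite time. We find, in closed form, the largest distance by which a causal linear controller of order $\nu<n$ can move the equilibrium at contraction rate $\rho$. This determines the required order to within one state, and gives lower bounds for other scalar systems with delay. For a fixed nonzero displacement and rate, the order grows linearly in $n$. It equals $n$ for all large $n$ if and only if $\rho\le3-2\sqrt2$. The main tool is a sharp inequality for stable polynomials with a gap in their coefficients.
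\end{abstract}

\section{Introduction}
An affine controller contains a source of constant signals, and a linear controller does not. A linear controller that is to hold a system at a prescribed equilibrium must therefore obtain its constant from the offset of the system. Doing so closes a feedback loop, which may slow the system down. This paper quantifies that effect.

We work in the behavioral theory of affine systems \cite{PEM,WPDE}. By \cite[Theorem V.6]{WPDE}, detectability and offset stabilizability guarantee that a regular linear controller can make an affine system contractive, and that a regular affine controller can also select the equilibrium. That paper describes affine controllers as needed for the latter task, although its theorem asserts only that they suffice. It does not determine which equilibria linear controllers can place, or at what cost.

The cost is a question about the best decay rate of controllers of fixed order, which is a nonconvex root optimization problem. Blondel, G\"urb\"uzbalaban, Megretski and Overton \cite{BGMO} solved such problems when the characteristic polynomial is subject to one affine constraint. For a delay of $n$ steps and a controller of order $\nu$ there are $n-\nu$ constraints, so their result concerns the case $\nu=n-1$. For continuous-time delay systems, Boussaada, Mazanti and Niculescu showed that a root of maximal multiplicity is dominant \cite{BMN1}, and related such roots to Pad\'e approximation \cite{BMN2}. Our extremal controllers are discrete analogues of these designs. Dominance gives the rate of one design, but does not compare it with other designs. Optimal rates have been computed for PI controllers \cite{CEMR,Gul}. For example, \cite[Proposition 3]{Gul} gives the best spectral abscissa $-2/L$ among non-overshooting PI controllers for a pure delay $L$. We are not aware of an earlier sharp bound on the displacement of the equilibrium for arbitrary order.

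\textit{Contributions.} We obtain the following results.
\begin{enumerate}
\item Linear controllers are as expressive as affine ones, unless the zero control trajectory is admissible. For strictly causal systems under feedback, a visible offset and one extra state suffice to retain stability and the equilibrium.
\item For scalar systems with delay, we bound the displacement of the equilibrium in terms of the order and rate of a causal linear controller. For a pure delay $n$, the bound is attained for every order $\nu<n$ and every rate.
\item For a pure delay, we find the least order of such a controller to within one state. For long delays, no state can be saved relative to finite-time convergence precisely when $\rho\le3-2\sqrt2$.
\end{enumerate}

\textit{Notation.} The shift on $(\R^q)^\Z$ is $\sigma w(t)=w(t+1)$. For a polynomial matrix $R$ and a vector $\eta$, we write $\ker_\eta R(\sigma)$ for the set of solutions of $R(\sigma)w=\eta$. The open unit disk is $\D$. A square matrix is Schur if its eigenvalues lie in $\D$.

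\section{Behavioral preliminaries}
As in \cite{WPDE}, $\A^q$ and $\Lin^q$ denote the nonempty, time-invariant, complete behaviors in $(\R^q)^\Z$ that are affine and linear, respectively. Each $\B\in\A^q$ has the form $\ker_\eta R(\sigma)$, and then $\dif(\B):=\B-\B=\ker R(\sigma)$ \cite[Theorem 4]{PEM}. The output cardinality $\bm p(\B)$ is the rank of $R$ over the rational functions.

A behavior is \textit{offset stable} if it contains a constant trajectory, its \textit{equilibrium}, to which all its trajectories converge. For affine behaviors this is equivalent to contraction \cite[Lemma III.2]{WPDE}. The \textit{rate} of $\B$ is the infimum of all $\gamma>0$ such that every $w\in\dif(\B)$ is $O(\gamma^t)$ as $t\to\infty$. If $R$ is square and nonsingular, the rate is the largest modulus of a root of $\det R$, or zero if there is no root. In that case $\B$ is offset stable exactly when its rate is less than one.

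Let $\B\in\A^{q+k}$ have trajectories $(w,c)$, with projections $\pi_w$ and $\pi_c$. A controller $\K\in\A^k$ yields the closed loop
\[
\B\Join\K:=\{(w,c)\in\B: c\in\K\}
\]
and \textit{implements} the reference $\pi_w(\B\Join\K)$. It is \textit{regular} if $\B\Join\K$ is nonempty and $\bm p(\B\Join\K)=\bm p(\B)+\bm p(\K)$. When every variable is a control variable, the closed loop is $\B\cap\K$.

The following example accompanies us through the paper.

\begin{example}\label{ex}
For $n\ge1$, let $\B_n\in\A^2$ consist of all $(u,y)$ with
\[
y(t)=u(t-n)+1 .
\]
With $u=0$, the output rests at $1$. To move it to $\bar y$, apply the memoryless affine controller $u=\bar y-1$. The closed loop is a single constant trajectory, so its rate is zero. A memoryless linear controller $u=\kappa y$ gives the output equilibrium $1/(1-\kappa)$ and the rate $|\kappa|^{1/n}$. It cannot place $\bar y=0$, and for fixed $\kappa\ne0$ it is slow when $n$ is large. \hfill$\Box$
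\end{example}

This raises three problems.
\begin{enumerate}
\item Decide when an affine controller can be replaced by a linear one.
\item Find how far a linear controller of given order can move the equilibrium at a given rate.
\item Find the order needed for a given equilibrium and rate.
\end{enumerate}
We treat the first for general affine systems and the other two for scalar systems with delay. All proofs are in the Appendix.

\section{Sufficiency of linear controllers}
We call the offset of $\B\in\A^{q+k}$ \textit{visible} if $0\notin\pi_c(\B)$. This property settles problem 1).

\begin{theorem}\label{thm:same}
Let $\B\in\A^{q+k}$.
\begin{enumerate}
\item[(i)] If the offset is visible, then for every $\K\in\A^k$ there is a $\K'\in\Lin^k$ with $\B\Join\K'=\B\Join\K$. If $\K$ is regular, then $\K'$ can be chosen regular.
\item[(ii)] Otherwise, all offset stable references implemented by linear controllers have the same equilibrium.
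\end{enumerate}
\end{theorem}

The controller in (i) recovers the constant $1$ from an equation of the system, and has to store that equation.

\begin{example}[ctd.]
On $\B_n$, the controller $u=\bar y-1$ has the same closed loop as the linear controller
\begin{equation}\label{eq:copy}
u(t)=(\bar y-1)\bigl(y(t)-u(t-n)\bigr),
\end{equation}
which uses $n$ states. \hfill$\Box$
\end{example}

Much less memory is needed if the rate is of no concern. Consider a system and a controller
\begin{align}
\sigma x&=Ax+Bu+E, & y&=Cx+F,\label{eq:ss}\\
\sigma v&=A_cv+B_cy+E_c, & u&=C_cv+D_cy+F_c,\label{eq:ssc}
\end{align}
with control variables $(u,y)$. The next result adapts the low-gain argument of Davison \cite{Dav}.

\begin{theorem}[One extra state]\label{thm:one}
Let the offset of \eqref{eq:ss} be visible. Suppose that a controller \eqref{eq:ssc} with $\nu$ states makes the closed-loop state matrix Schur. Then so does a controller \eqref{eq:ssc} with $\nu+1$ states and $E_c=0$, $F_c=0$, with the same equilibrium of $(x,u,y)$.
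\end{theorem}

The extra state in this construction is slow. We now show that, in the presence of a delay, every linear controller of low order pays a similar price.

\section{Lower bounds for systems with delay}
Consider the system with scalar input and output
\begin{equation}\label{eq:plant}
a(\sigma^{-1})y=\sigma^{-n}b(\sigma^{-1})u+\eta ,
\end{equation}
where $n\ge1$, $\eta\ne0$, and $a,b$ are real polynomials of degree at most $m$ with $a(0)a(1)\ne0$. Its constant output for $u=0$ is $y^\circ:=\eta/a(1)$. For $\B_n$ we have $m=0$ and $y^\circ=1$.

A \textit{causal linear controller of order at most $\nu$} is a behavior
\begin{equation}\label{eq:ctrl}
f(\sigma^{-1})u=g(\sigma^{-1})y,
\end{equation}
where $f,g$ are real polynomials of degree at most $\nu$ and $f(0)\ne0$. These are the scalar linear controllers \eqref{eq:ssc} with at most $\nu$ states. They need not be stable, and their gains are unrestricted. The closed loop has the characteristic polynomial
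\begin{equation}\label{eq:char}
a(z)f(z)-z^nb(z)g(z),
\end{equation}
which is nonzero at $z=0$. Hence the controller is regular, and the rate is at most $\rho$ if and only if \eqref{eq:char} has no zero in $|z|<1/\rho$.

\subsection{A sharp bound on the equilibrium}
For integers $0\le\mu<n$ and $0<\rho<1$, define
\begin{equation}\label{eq:r}
r_{n,\mu}(\rho):=
\frac{\int_0^\rho t^{n-\mu-1}(1-t)^\mu(\rho-t)^\mu\,dt}
     {\int_\rho^1 t^{n-\mu-1}(1-t)^\mu(t-\rho)^\mu\,dt}.
\end{equation}
We also need the polynomials of degree $\mu$
\begin{align*}
P_\mu(z)&:=\int_0^1t^{n-\mu-1}(1-t)^\mu(t-z)^\mu\,dt,\\
Q_\mu(z)&:=-\int_0^1t^{n-\mu-1}(1-zt)^\mu(t-1)^\mu\,dt,
\end{align*}
and we put $\chi_\mu:=P_\mu+z^nQ_\mu$ and $T_\mu:=z^nQ_\mu/\chi_\mu$.

\begin{lemma}\label{lem:pade}
Let $0\le\mu<n$.
\begin{enumerate}
\item[(i)] All zeros of $\chi_\mu$ lie on the unit circle, and $z=1$ is a zero of multiplicity $2\mu+1$.
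\item[(ii)] $T_\mu(\rho)=(-1)^{\mu+1}r_{n,\mu}(\rho)$, and $r_{n,\mu}$ is an increasing bijection from $(0,1)$ onto $(0,\infty)$.
\item[(iii)] $|T_\mu(z)|\le r_{n,\mu}(|z|)$ for $0<|z|<1$.
\end{enumerate}
\end{lemma}

Item (i) is classical, and identifies $-P_\mu/Q_\mu$ as the diagonal Pad\'e approximant of $z^n$ at $z=1$. Our main tool states that no other stable polynomial with the same gap does better than $\chi_\mu$.

\begin{theorem}[Stable polynomials with a gap]\label{thm:gap}
Let $P,Q\in\C[z]$ have degree at most $\mu<n$. If $P+z^nQ$ has no zero in $\D$, then
\[
\left|\frac{z^nQ(z)}{P(z)+z^nQ(z)}\right|\le r_{n,\mu}(|z|),
\qquad 0<|z|<1 .
\]
Equality holds for $(P,Q)=(P_\mu,Q_\mu)$ and $0<z<1$.
\end{theorem}

The proof first shows that an extremal quotient has a holomorphic $n$th root. This root avoids all but $\mu$ of $n$ congruent regions of the plane. Polarization \cite{BS} then shows that it is best to choose the $\mu$ regions next to each other, and this choice gives $T_\mu$. Conformal methods have been applied to other extremal problems of linear control, see \cite{Ere}.

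We can now answer problem 2).

\begin{theorem}[Largest displacement]\label{thm:main}
Let $0<\rho<1$ and $m+\nu<n$. If a causal linear controller of order at most $\nu$ gives \eqref{eq:plant} a rate of at most $\rho$, then the output equilibrium $\bar y$ satisfies
\[
|\bar y-y^\circ|\le r_{n,m+\nu}(\rho)\,|y^\circ| .
\]
For $\B_n$ the bound is attained: the controller
\begin{equation}\label{eq:opt}
f(z)=P_\nu(\rho z),\qquad g(z)=-\rho^nQ_\nu(\rho z)
\end{equation}
gives rate $\rho$ and $\bar y=1+(-1)^\nu r_{n,\nu}(\rho)$.
\end{theorem}

\begin{remark}[Small offsets]
By \eqref{eq:r}, $(1-\rho)^{2\nu+1}r_{n,\nu}(\rho)$ has a finite positive limit as $\rho\to1$. Fix $\nu<n$ and a target $\bar y\ne0$ for the system $y=\sigma^{-n}u+\eta$. Theorem~\ref{thm:main} then forces
\[
1-\rho=O\bigl(|\eta|^{1/(2\nu+1)}\bigr)\quad\text{as }\eta\to0,
\]
and this order is attained when $\bar y/\eta$ has sign $(-1)^\nu$. This describes how case (i) of Theorem~\ref{thm:same} degenerates into case (ii).
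\end{remark}

\subsection{The order of linear controllers}
Fix $0<\rho<1$ and $\bar y\ne y^\circ$. Let $\nu_{\rm lin}$ be the least order of a causal linear controller that gives \eqref{eq:plant} the output equilibrium $\bar y$ and a rate of at most $\rho$. Let $\mu_*$ be the least $\mu<n$ with
\[
r_{n,\mu}(\rho)\ge|\bar y/y^\circ-1|,
\]
and put $\mu_*=n$ if there is none. The following answers problem 3).

\begin{corollary}\label{cor:order}
We have $\nu_{\rm lin}\ge\mu_*-m$. If $ab$ has no zero in $|z|<1/\rho$, then also $\nu_{\rm lin}\le\min\{\mu_*+1,n\}+m$, while a memoryless affine controller meets the same specification. In particular, for $\B_n$,
\[
\mu_*\le\nu_{\rm lin}\le\min\{\mu_*+1,n\}.
\]
\end{corollary}

For long delays there are two regimes.

\begin{corollary}[Long delays]\label{cor:long}
Consider $\B_n$, with $\bar y\ne1$ and $0<\rho<1$ fixed.
\begin{enumerate}
\item[(i)] If $\rho\le3-2\sqrt2$, then $\nu_{\rm lin}=n$ for all large $n$. If also $|\bar y-1|\ge1/4$, this holds for every $n$.
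\item[(ii)] If $\rho>3-2\sqrt2$, then $\nu_{\rm lin}/n\to1/(1+\gamma)$ as $n\to\infty$. Here $\gamma>0$ is the unique number for which $t^\gamma(1-t)|t-\rho|$ has equal maxima on $[0,\rho]$ and $[\rho,1]$.
\end{enumerate}
\end{corollary}

In the first regime, the controller \eqref{eq:copy} supplied by Theorem~\ref{thm:same} thus has the least possible order.

\begin{example}[ctd.]
Suppose that we want to cancel the offset of $\B_n$, so that $\bar y=0$. For odd $\nu<n$, the best rate is the solution of $r_{n,\nu}(\rho)=1$, that is, the zero of $P_\nu$ in $(0,1)$. For $\nu=1$ it equals $(n-1)/(n+1)$. The substitution $t\mapsto1-t$ in \eqref{eq:r} shows that $r_{n,\nu}(1/2)=1$ if $n=2\nu+1$, and $r_{n,\nu}(1/2)<1$ if $n>2\nu+1$. For $n=99$ we obtain the following exact orders.
\[
\begin{array}{c|ccc}
\text{required rate} & 0.98 & 0.5 & 0.17\\ \hline
\text{affine controller} & 0&0&0\\
\text{causal linear controller} & 1&49&99
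\end{array}
\]
\hfill$\Box$
\end{example}

\begin{remark}[Noncausal controllers]
Regularity alone allows $f(0)=0$ in \eqref{eq:ctrl}. The choice $f=0$ can only place $\bar y=0$. Otherwise $f$ vanishes at the origin to some order $j\le\nu$, and the factor $z^j$ of \eqref{eq:char} does not affect the rate. If $m+\nu<n-j$, cancelling this factor gives the bound of Theorem~\ref{thm:main} with $n-j$ in place of $n$. We do not claim sharpness in this case.
\end{remark}

\section{Conclusion}
When the offset of an affine system is visible, linear controllers can place every equilibrium that affine controllers can. The two classes differ in the memory they need for a given rate. For a scalar pure delay, we computed the largest displacement available to causal linear controllers of each order and rate, and hence their least order to within one state. We have not determined the largest displacement in the direction opposite to that of \eqref{eq:opt}, which would settle the remaining state. Sharp bounds for systems with several outputs also remain to be found.

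\section*{Appendix: Proofs}

\noindent\textit{Proof of Theorem~\ref{thm:same}.}
(i). Projections of behaviors in $\Lin^{q+k}$ belong to $\Lin^k$ \cite{Wil}, so $\pi_c(\dif(\B))=\ker H(\sigma)$ for some $H$. The signal $H(\sigma)c$ is the same for all $c\in\pi_c(\B)$, and by time-invariance it is a constant $\eta$. Thus $\pi_c(\B)=\ker_\eta H(\sigma)$, and visibility means $\eta\ne0$. Rescaling a row of $H$ gives a polynomial row $\ell$ with $\ell(\sigma)c=1$ on $\B$.

Write $\K=\ker_\zeta K(\sigma)$ with $K$ of full row rank, and set $\K':=\ker(K-\zeta\ell)(\sigma)$. On $\B$ the two controller equations coincide, so the closed loops are equal. If $\K$ is regular, then
\[
\bm p(\B)+\bm p(\K)=\bm p(\B\Join\K')\le\bm p(\B)+\bm p(\K').
\]
Counting rows gives $\bm p(\K')\le\bm p(\K)$, so $\K'$ is regular.

(ii). Choose $(w_0,0)\in\B$. Every linear controller contains $0$, so every reference it implements contains $w_0$. If that reference is offset stable, its equilibrium is $\lim_{t\to\infty}w_0(t)$. \qed

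\medskip
\noindent\textit{Proof of Theorem~\ref{thm:one}.}
The values $c=(u,y)$ of the constant solutions $(x,u,y)$ of \eqref{eq:ss} form a nonempty affine set that excludes $0$. Choose a constant row $\ell$ with $\ell c=1$ on this set. Replace $E_c,F_c$ by $E_c\theta,F_c\theta$, where the new scalar state obeys
\[
\sigma\theta=(1-\varepsilon)\theta+\varepsilon\ell c .
\]
After substituting for $u$, this is a linear controller of the form \eqref{eq:ssc}. The old equilibrium, together with $\theta=1$, is an equilibrium of the new closed loop.

Let $A_0$ be the old closed-loop matrix, and let $\phi$ be the transfer function from $\theta$, regarded as an input, to $\ell c$. For every constant $\theta$ the steady state has $\ell c=1$. Hence $\phi(1)=0$. The new characteristic polynomial is
\[
\det(\lambda I-A_0)\bigl(\lambda-1+\varepsilon-\varepsilon\phi(\lambda)\bigr).
\]
At $\varepsilon=0$ it has a simple root at $1$ and all other roots in $\D$. The simple root moves to $1-\varepsilon+O(\varepsilon^2)$. For small $\varepsilon>0$, all roots therefore lie in $\D$. \qed

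\medskip
\noindent\textit{Proof of Lemma~\ref{lem:pade}.}
Rescaling the variable in the integral for $Q_\mu$ gives
\begin{align}
z^nQ_\mu(z)&=-\int_0^zt^{n-\mu-1}(1-t)^\mu(t-z)^\mu\,dt,\notag\\
\chi_\mu(z)&=\int_z^1t^{n-\mu-1}(1-t)^\mu(t-z)^\mu\,dt.\label{eq:chi}
\end{align}
This proves the formula for $T_\mu(\rho)$.

Let $\Gamma$ be the Gegenbauer polynomial of degree $n-\mu-1$ and parameter $\mu+1$, and put $Y(s):=\sinh^{\mu+1}(s)\,\Gamma(\cosh s)$. We use three classical facts \cite[Sections 3.3, 4.7, 4.10]{Sze}. First, the zeros of $\Gamma$ lie in $(-1,1)$. Second, $\Gamma(\cosh s)$ is a positive constant times
\[
\int_{-1}^1(\cosh s+x\sinh s)^{n-\mu-1}(1-x^2)^\mu\,dx .
\]
Third,
\begin{equation}\label{eq:ode}
Y''=VY,\qquad V(s):=n^2+\frac{\mu(\mu+1)}{\sinh^2s}.
\end{equation}

Substituting $z=e^{-2s}$ and $t=e^{-s}(\cosh s+x\sinh s)$ in \eqref{eq:chi} gives, for some $c_1>0$,
\[
\chi_\mu(e^{-2s})=c_1e^{-(n+\mu)s}\sinh^\mu(s)\,Y(s).
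\]
All zeros of the right side are imaginary, and the zero at $s=0$ has multiplicity $2\mu+1$. Since $\chi_\mu(0)>0$, (i) follows.

The numerator $(z^nQ_\mu)'\chi_\mu-z^nQ_\mu\chi_\mu'$ of $T_\mu'$ vanishes to order at least $2\mu$ at $1$. It also equals $(z^nQ_\mu)'P_\mu-z^nQ_\mu P_\mu'$, which is $z^{n-1}$ times a polynomial of degree at most $2\mu$. It is therefore a multiple of $z^{n-1}(1-z)^{2\mu}$. Consequently,
\begin{equation}\label{eq:der}
zT_\mu'(z)=c_2/Y(s)^2,\qquad z=e^{-2s},
\end{equation}
with $c_2$ real and nonzero. Thus $T_\mu$ is strictly monotone on $(0,1)$. It vanishes at $0$ and has a pole at $1$, which proves (ii).

For (iii), the case $\mu=0$ is clear from $T_0=-z^n/(1-z^n)$. Let $\mu\ge1$. We claim that
\[
\Psi(s):=|Y(s)|/Y(\re s)\ge1\quad\text{for }\re s>0 .
\]
The function $\Psi$ is smooth, positive and $i\pi$-periodic. It tends to $1$ uniformly as $\re s\to\infty$. Since $Y(s)$ is asymptotic to a multiple of $s^{\mu+1}$ at $0$, we have $\liminf_{s\to0}\Psi(s)\ge1$. At an imaginary point outside $i\pi\Z$, the function $Y$ has at most a simple zero by \eqref{eq:ode}, while $Y(\re s)=O((\re s)^2)$. So $\Psi\to\infty$ there.

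If the claim fails, $\Psi$ thus attains a minimum less than $1$ at some $s_0=x_0+i\theta_0$ with $x_0>0$. Necessarily $\theta_0\notin\pi\Z$. The gradient of $\log\Psi$ vanishes there, which gives $(Y'/Y)(s_0)=(Y'/Y)(x_0)$. Since $(Y'/Y)'=V-(Y'/Y)^2$, the second derivative of $\log\Psi$ in the real direction equals $\re V(s_0)-V(x_0)$. This is negative, because
\[
|\sinh s_0|^2=\sinh^2x_0+\sin^2\theta_0>\sinh^2x_0 .
\]
That is impossible at a minimum, so the claim holds. By \eqref{eq:der}, $|T_\mu'(z)|\le|T_\mu'(|z|)|$ in $\D$. Integration along a radius gives (iii). \qed

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:gap}.}
The equality case is in Lemma~\ref{lem:pade}. If $\mu=0$, then $|Q|\le|P|$ and the bound is immediate. Let $\mu\ge1$. After a rotation, it suffices to bound $T:=z^nQ/\chi$ at a point $\rho\in(0,1)$, where $\chi:=P+z^nQ$.

With the normalization $\chi(0)=1$, the admissible polynomials are the products $\prod_{k=1}^{n+\mu}(1-a_kz)$ with $|a_k|\le1$ and no terms of degrees $\mu+1,\dots,n-1$. They form a compact set, so $|T(\rho)|$ attains a positive maximum. Choose a maximizer for which $\nu:=\max\{\deg P,\deg Q\}$ is least, and put $N:=n+\nu$.

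For a polynomial $\psi$ of formal degree $j$, write $\psi^*(z):=z^j\overline{\psi(1/\bar z)}$, and call $\psi$ \textit{symmetric} if $\psi^*=\psi$. The symmetric polynomials of formal degree $j$ form a real vector space of dimension $j+1$. We use formal degree $N$ for $\chi$ and $\nu$ for $P,Q$, so that $\chi^*=Q^*+z^nP^*$.

\smallskip
\textit{Step 1: We may take $\chi$ symmetric.}
Write $\chi=\prod_{k=1}^N(1-a_kz)$. If all $|a_k|=1$, a constant multiple of $\chi$ is symmetric. Otherwise $|\chi^*|<|\chi|$ in $\D$, so $\chi+\lambda\chi^*$ is admissible for $|\lambda|\le1$. Its value $T(\rho)$ is holomorphic in $\lambda$ and has maximal modulus at $\lambda=0$. It is therefore constant, and we replace $\chi$ by $\chi+\chi^*$.

Now $\chi$ has $N$ zeros on the unit circle, and $Q=P^*$. Since $P(0)\ne0$, we have $\deg Q=\nu$. Moreover, $P$ and $Q$ are coprime, as cancelling a common factor would lower $\nu$.

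\smallskip
\textit{Step 2: $\chi$ has at most $n-\nu$ distinct zeros.}
Let $d$ be the number of distinct zeros, and suppose that $d\ge n-\nu+1$. With $L_\theta(z):=e^{i\theta}+e^{-i\theta}z$, write
\[
\chi=c\prod_{k=1}^dL_{\theta_k}^{m_k},\qquad
D:=\prod_{k=1}^dL_{\theta_k}^{m_k-1},
\]
where $c\ne0$ and the $\theta_k$ are real. As these $d+1$ parameters vary, the product stays symmetric with all zeros on the circle. Let $\Xi$ send the parameters to a pair. Its first entry consists of the terms of the product of degrees $\nu+1,\dots,n-1$. Its second entry is the sum of the terms of degree at least $n$, divided by the whole product and evaluated at $\rho$. By symmetry, $\Xi$ takes values in a real vector space of dimension $(n-\nu-1)+2$. At the given parameters its value is $(0,T(\rho))$.

We show that the derivative of $\Xi$ is surjective. The partial derivatives of $\chi$ are symmetric and divisible by $D$. They are linearly independent: after division by $\chi$, one is a nonzero constant and the others have poles at distinct points. Let $\psi$ be a real combination of them corresponding to the kernel of the derivative of $\Xi$. Then $\psi=\tilde P+z^n\tilde Q$ with $\tilde P,\tilde Q$ of degree at most $\nu$, and
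\[
W:=P\tilde Q-Q\tilde P=\chi\tilde Q-Q\psi
\]
vanishes at $\rho$. From $Q=P^*$ and $\tilde Q=\tilde P^*$ we see that $iW$ is symmetric of formal degree $2\nu$. So $W$ also vanishes at $1/\rho$. Hence $iW$ is divisible by $D(z)(z-\rho)(1-\rho z)$, which is symmetric of degree $N-d+2$. This confines $W$ to a real vector space of dimension
\[
2\nu+1-(N-d+2)=d-n+\nu-1\ge0 .
\]
If $W=0$, then $\psi\in\R\chi$, because $P,Q$ are coprime and $\deg Q=\nu$. The kernel thus has dimension at most $d-n+\nu$, and the rank is at least $n-\nu+1$, as required.

It follows that $\Xi$ takes all values near $(0,T(\rho))$. This produces an admissible polynomial with larger $|T(\rho)|$, a contradiction.

\smallskip
\textit{Step 3: An $n$th root of $T$ avoids most of $n$ regions.}
Since $P$ and $P^*$ are coprime, $P$ has no zero on the circle. If $P$ has $j$ zeros in $\D$, then $Q$ has $\nu-j$. On the circle, $\kappa:=z^nQ/P$ has modulus one and winding number $n+\nu-2j$. It equals $-1$ only at the $d$ zeros of $\chi$, so its argument increases by at most $2\pi$ between consecutive zeros. Therefore
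\[
n+\nu-2j\le d\le n-\nu .
\]
Thus $j=\nu$ and $Q$ has no zero in $\D$. It follows that $T=h^n$, with $h$ holomorphic in $\D$ and $h(0)=0$.

Let $\omega:=e^{2\pi i/n}$. The set $\{w:\re w^n>1/2\}$ has $n$ components $S_k\ni\omega^k$, indexed by $k\in\Z/n\Z$. Each $S_k$ and its closure lie in the sector $|\arg w-2\pi k/n|<\pi/(2n)$.

On the circle, $T=\kappa/(1+\kappa)$ is infinite or has real part $1/2$. Hence every component of $h^{-1}(S_k)$ is a component of the preimage of the half-plane $\{\re w>1/2\}$ under the rational map $T$. Such a component is mapped onto the half-plane. It therefore contains a point where $T=1$, that is, a zero of $P$. So $h(\D)$ meets at most $\nu\le\mu$ of the sets $S_k$. Since $h(\D)$ is open,
\[
h(\D)\subseteq\Omega_J:=\C\setminus\bigcup_{k\notin J}\overline{S_k}
\]
for some $J\subseteq\Z/n\Z$ with $|J|=\mu$.

Each such $\Omega_J$ is a proper subdomain of $\C$ that is star-shaped about $0$. Let $\Phi_J:\D\to\Omega_J$ be a Riemann map fixing $0$. Put $G_J:=-\log|\Phi_J^{-1}|$ on $\Omega_J$, and $G_J:=0$ on the rest of the Riemann sphere. This Green function is continuous away from $0$ and subharmonic in $\C\setminus\{0\}$, and $G_J(w)+\log|w|$ is harmonic near $0$. For $w_0:=h(\rho)$, the Schwarz lemma gives
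\begin{equation}\label{eq:schwarz}
G_J(w_0)\ge\log(1/\rho).
\end{equation}

\smallskip
\textit{Step 4: Inequality \eqref{eq:schwarz} holds for a set of consecutive indices.}
This is the standard polarization argument, which we give in full. Let $\tau$ be one of the reflections $w\mapsto\omega^j\bar w$, and let $\Pi$ be an open half-plane bounded by its axis. Form $J'$ from $J$ by replacing $k$ with $l$ whenever $k\in J$, $l\notin J$ and $\omega^l=\tau(\omega^k)\in\Pi$. Then $|J'|=\mu$, and within $\overline\Pi$ we have
\[
\Omega_{J'}=\Omega_J\cup\tau\Omega_J,\qquad
\tau\Omega_{J'}=\Omega_J\cap\tau\Omega_J .
\]
Define
\begin{align*}
\Delta_1&:=\max\{G_J,G_J\circ\tau\}-G_{J'},\\
\Delta_2&:=G_J+G_J\circ\tau-G_{J'}-G_{J'}\circ\tau .
\end{align*}
Both extend continuously to $0$ and vanish at $\infty$. Let $M_1,M_2\ge0$ be their maxima on $\overline\Pi\cup\{\infty\}$.

The function $\Delta_2$ is $\tau$-invariant, harmonic in $\Omega_J\cap\tau\Omega_J$, and equal to $\Delta_1$ on the rest of $\overline\Pi$. So $M_2\le M_1$. The function $\Delta_1$ is subharmonic in $\Omega_{J'}\cap\Pi$, zero on the rest of $\Pi$, and equal to $\Delta_2/2$ on the axis. So $M_1\le M_2/2$. Hence $M_1=0$, and $G_{J'}\ge G_J$ on $\overline\Pi$.

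The axes of the reflections cut the plane into open sectors. Pick $w_1$ in a sector whose closure contains $w_0$. Among the sets $J$ of size $\mu$ that satisfy \eqref{eq:schwarz}, choose one minimizing $\sum_{k\in J}|\omega^k-w_1|$. Suppose that $k\in J$, $l\notin J$, and $\omega^l$ is closer to $w_1$ than $\omega^k$ is. Take the reflection that swaps these two roots, and the half-plane $\Pi$ containing $w_1$. Then $J'$ satisfies \eqref{eq:schwarz} and has a smaller sum, which is impossible. Thus $J$ indexes the $\mu$ roots of unity nearest to $w_1$, and these are consecutive.

\smallskip
\textit{Step 5: For consecutive $J$, we may take $\Phi_J^n=T_\mu$.}
Put $U:=\Phi_J^n$. The function $z^n(1-U)/U$ is holomorphic in $\D$ and has exactly $\mu$ zeros. Its modulus tends to $1$ as $|z|\to1$, since the finite boundary points of $\Omega_J$ satisfy $\re w^n=1/2$. It is therefore a Blaschke product $\hat P/\hat Q$ of degree $\mu$. This gives
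\[
U=\frac{z^n\hat Q}{\hat P+z^n\hat Q},\qquad
U(1/\bar z)=1-\overline{U(z)} .
\]

Because $J$ is consecutive, $\Omega_J$ contains an open sector $\Sigma$ of angle $(2\mu+1)\pi/n$ in which $w^n$ takes every negative value $\mu+1$ times and every positive value $\mu$ times. The sets $\Phi_J^{-1}(\Sigma\cap\{|w|>R\})$ are connected and nested, and $|U|>R^n$ on them. As $R\to\infty$, they therefore shrink to a single pole $z_0$ of $U$, which lies on the circle.

For large $t>0$, we thus find $\mu+1$ solutions of $U=-t$ and $\mu$ solutions of $U=1+t$ in $\D$, all tending to $z_0$ as $t\to\infty$. Reflecting the latter in the circle gives $\mu$ further solutions of $U=-t$. Hence the pole has order at least $2\mu+1$. After replacing $\Phi_J(z)$ by $\Phi_J(z_0z)$, we may assume $z_0=1$.

Now $\hat P+z^n\hat Q$ and $\chi_\mu$ are combinations of the same $2\mu+2$ monomials, and both vanish to order at least $2\mu+1$ at $1$. These vanishing conditions form a Vandermonde system of rank $2\mu+1$. So the two polynomials are proportional, and $U=T_\mu$.

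\smallskip
To finish, \eqref{eq:schwarz} gives $w_0=\Phi_J(\zeta)$ for some $0<|\zeta|\le\rho$. By Lemma~\ref{lem:pade},
\[
|T(\rho)|=|w_0|^n=|T_\mu(\zeta)|\le r_{n,\mu}(\rho),
\]
which proves the theorem. \qed

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:main}.}
Put $P(z):=(af)(z/\rho)$ and $Q(z):=-\rho^{-n}(bg)(z/\rho)$. Both have degree at most $m+\nu$. By \eqref{eq:char}, $P+z^nQ$ has no zero in $\D$. The equilibrium equations $a(1)\bar y=b(1)\bar u+\eta$ and $f(1)\bar u=g(1)\bar y$ give
\begin{equation}\label{eq:dc}
\frac{\bar y}{y^\circ}=\frac{(af)(1)}{(af-bg)(1)}
=1-\frac{\rho^nQ(\rho)}{P(\rho)+\rho^nQ(\rho)} .
\end{equation}
Theorem~\ref{thm:gap} yields the bound. For $\B_n$ and \eqref{eq:opt}, we have $f(0)>0$ and $(P,Q)=(P_\nu,Q_\nu)$. The rate and the equilibrium follow from Lemma~\ref{lem:pade}. \qed

\medskip
\noindent\textit{Proof of Corollary~\ref{cor:order}.}
Consider a suitable controller of order $\nu$. If $m+\nu<n$, then $m+\nu\ge\mu_*$ by Theorem~\ref{thm:main}. Otherwise this inequality is trivial. This proves the lower bound.

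Assume that $ab$ has no zero in $|z|<1/\rho$, and put $\bar u:=(a(1)\bar y-\eta)/b(1)$. The affine controller $u=\bar u$ meets the specification. So does the causal linear controller $f=\eta+\bar uz^nb$, $g=\bar ua$, for which \eqref{eq:char} equals $\eta a$. Hence $\nu_{\rm lin}\le n+m$.

It remains to treat $\mu_*+1<n$. Theorem~\ref{thm:gap}, applied to $\chi_\mu$ with degree bound $\mu+1$, shows that $r_{n,\mu}(\rho)$ is nondecreasing in $\mu$. Choose $\mu\in\{\mu_*,\mu_*+1\}$ such that $(-1)^\mu$ is the sign of $\bar y/y^\circ-1$. By Lemma~\ref{lem:pade}, there is a $\rho_1\le\rho$ with $r_{n,\mu}(\rho_1)=|\bar y/y^\circ-1|$. Take
\[
f(z)=b(z)P_\mu(\rho_1z),\quad g(z)=-\rho_1^na(z)Q_\mu(\rho_1z).
\]
This controller is causal and has order at most $\mu+m$. Its characteristic polynomial is $a(z)b(z)\chi_\mu(\rho_1z)$, so the rate is at most $\rho$. By \eqref{eq:dc}, its output equilibrium is $(1-T_\mu(\rho_1))y^\circ=\bar y$. \qed

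\medskip
\noindent\textit{Proof of Corollary~\ref{cor:long}.}
The condition $\rho\le3-2\sqrt2$ is equivalent to $4\rho\le(1-\rho)^2$.

(i). For $\mu=n-1$, the numerator of \eqref{eq:r} is at most $\rho^n/n$ and the denominator is a beta integral. Thus
\[
r_{n,n-1}(\rho)\le\binom{2n-1}{n}\frac{\rho^n}{(1-\rho)^{2n-1}}
<\binom{2n-1}{n}4^{-n}.
\]
The last expression is at most $1/4$ and tends to zero. By monotonicity in $\mu$, we get $\mu_*=n$ in the stated cases. Now apply Corollary~\ref{cor:order}.

(ii). For $\beta>0$, let $H(\beta)$ be the maximum of $(t/\rho)^\beta(1-t)|t-\rho|$ on $[0,\rho]$ divided by its maximum on $[\rho,1]$. The first maximum is nonincreasing in $\beta$, and the second increases strictly to infinity. Also, $H$ is continuous and $H(0^+)=4\rho/(1-\rho)^2>1$. So $H(\gamma)=1$ has a unique solution.

Take $\mu=\lfloor n/(1+\beta)\rfloor$ and let $n\to\infty$. The $\mu$th root of each integral in \eqref{eq:r} tends to the maximum of $t^\beta(1-t)|t-\rho|$ on its interval. Hence $r_{n,\mu}(\rho)^{1/\mu}\to H(\beta)$. It follows that $r_{n,\mu}(\rho)$ tends to $0$ if $\beta>\gamma$, and to $\infty$ if $\beta<\gamma$. Monotonicity in $\mu$ gives $\mu_*/n\to1/(1+\gamma)$, and Corollary~\ref{cor:order} completes the proof. \qed

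\end{document}
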